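# The information carried by rare variants in Gibbs-type species sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare variants are the species whose frequency in a sample of size $n$ does not exceed a threshold $\tau$. We determine how much information their frequency counts carry about the ranked species proportions. Take a Gibbs-type prior with $\alpha\in(0,1)$ whose $\alpha$-diversity has a density and a finite moment of order $1/(1-\alpha)$, such as a two parameter Poisson–Dirichlet prior. We obtain an asymptotic equivalent of the mutual information for every sequence of thresholds. It is $(\alpha/2)\log n$ for $\tau\ll\log^2n$. It is $\zeta(3/2)\sqrt{\tau/(4\pi)}$, whatever the parameters, for $\log^2n\ll\tau\ll n^{2\alpha/(1+2\alpha)}$. For larger thresholds it saturates at a multiple of $n^{\alpha/(1+2\alpha)}$. We also prove that the largest information that the full frequency spectrum can carry, over all priors, is asymptotic to a constant times $n^{1/3}$. This removes the logarithmic gap in the bounds for the minimax expected regret of predicting a species partition. The last two constants are identified through limits, not in closed form.

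*Keywords:* Bayesian nonparametric inference; Abundance threshold; Gibbs-type random probability measure; Mutual information; Pattern redundancy; Rare variant; Species sampling problem

## 1. Introduction

Consider a population whose individuals belong to species with labels $\hat X_i$ and unknown proportions $\tilde p_i$. In the Bayesian nonparametric approach the population is a discrete random probability measure $\tilde P=\sum_{i\ge1}\tilde p_i\delta_{\hat X_i}$, and a sample is modeled as

$$X_1,\dots,X_n\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P\sim\Pi. \tag{1}$$

Labels serve only to tell species apart. The object of inference is therefore the ranked sequence $\mathbf p$ of the proportions, and the data reduce to the numbers $M_{l,n}$ of species observed exactly $l$ times. Given an abundance threshold $\tau$, the rare variants are described by

$$\mathbf M_{\tau,n}=(M_{1,n},\dots,M_{\tau,n}).$$

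Building on Lijoi et al. [14] and Favaro et al. [7], Cesari et al. [4] derived the prior and posterior laws of this vector under Gibbs-type priors, and studied the correlations between its entries. Their limit theorems show that, for fixed $\tau$ and $\alpha\in(0,1)$, all the counts are asymptotically proportional to one random variable, the $\alpha$-diversity. This raises two questions. How much do the rare variants reveal about the population beyond that one number? How large must $\tau$ be for them to reveal almost as much as the whole sample?

We measure information as in Lindley [15], by the expected Kullback–Leibler divergence of the posterior from the prior. This is the mutual information $I(\mathbf p;\mathbf M_{\tau,n})$. The formulae of [4] do not suffice to evaluate it, because it also involves the law of the counts given $\mathbf p$. That law is a sum over all assignments of observed species to population species, that is, a permanent.

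Our main result holds for $\alpha\in(0,1)$ when the $\alpha$-diversity has a density and a finite moment of order $1/(1-\alpha)$. It gives

$$I(\mathbf p;\mathbf M_{\tau,n})\sim
\begin{cases}
\dfrac{\alpha}{2}\log n & \text{if }\tau\ll\log^2n,\\[2mm]
\dfrac{\zeta(3/2)}{2\sqrt\pi}\sqrt\tau & \text{if }\log^2n\ll\tau\ll n^{2\alpha/(1+2\alpha)},\\[2mm]
\text{constant}\times n^{\alpha/(1+2\alpha)} & \text{if }\tau\gg n^{2\alpha/(1+2\alpha)},
\end{cases} \tag{2}$$

where $\zeta$ is the Riemann zeta function. A single formula covers these regimes and both transitions, and it has a counterpart in probability for the realized log-likelihood ratio. We then turn to arbitrary priors. Under a power-law bound on the expected number of species above each proportion, no prior exceeds the order in the last line of (2). Without any restriction, the maximal information is asymptotic to a constant times $n^{1/3}$.

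For regular parametric models, the asymptotics of mutual information are given by Clarke and Barron [5]. Haussler and Opper [11] give entropy bounds for nonparametric models with conditionally independent observations, a structure that is lost when labels are discarded. Gaussian limits for frequency and species counts are studied in Barbour and Gnedin [3], Maller and Shemehsavar [16] and Wang [23], but such limits do not control likelihood ratios. The exponent $\alpha/(1+2\alpha)$ appears in Dyer and Owen [6], where it governs the number of correctly ordered species in a deterministic Zipf population.

The maximal information equals the minimax expected redundancy of patterns, whose study goes back to Orlitsky et al. [17]. The best bounds we know of are those of Acharya et al. [1,2]: a multiple of $n^{1/3}$ from below, and $n^{1/3}$ times a power of $\log n$ from above. Our upper bound uses their grouping of species on the square-root scale. It also compares a shuffled sample with an independent one, an idea developed by Tang and Polyanskiy [22] and Han and Niles-Weed [9].

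Section 2 recalls the structure of Gibbs-type priors and introduces the information rate of a displaced Poisson process. Section 3 contains the main results. Section 4 illustrates them for the choice of the threshold and for sequential prediction. All proofs are in the Appendix.

## 2. Gibbs-type priors and displaced Poisson processes

Under a Gibbs-type prior, a partition of the sample into $j$ species with frequencies $n_1,\dots,n_j$ has probability

$$p_j^{(n)}(n_1,\dots,n_j)=V_{n,j}\prod_{i=1}^j(1-\alpha)_{(n_i-1)}, \tag{3}$$

where $(x)_{(r)}$ is the rising factorial. We only consider such priors with $\alpha\in(0,1)$. Let

$$\rho(x)=\frac{\alpha}{\Gamma(1-\alpha)}x^{-1-\alpha},\qquad x>0,$$

and let $f_\alpha$ be the stable density of the sum of the points of a Poisson process with intensity $\rho$.

We use the following facts from Gnedin and Pitman [8, Theorem 12] and Pitman [19]. The number $K_n$ of observed species satisfies $K_n/n^\alpha\to S$ almost surely, where the $\alpha$-diversity $S\in(0,\infty)$ is a function of $\mathbf p$. Given $S=s$, the sequence $\mathbf p$ is obtained by conditioning the above Poisson process to have sum $t=s^{-1/\alpha}$ and dividing its ranked points by $t$. Each of these conditional laws is again of the form (3), with the same $\alpha$.

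**Example 1.** Under the two parameter Poisson–Dirichlet prior with $\theta>-\alpha$, the variable $S$ has a density and, for $r>0$,

$$\mathbb E[S^r]=\frac{\Gamma(\theta+1)\Gamma(\theta/\alpha+r+1)}{\Gamma(\theta/\alpha+1)\Gamma(\theta+r\alpha+1)}. \tag{4}$$

See Pitman [20]. Under the normalized generalized Gamma prior, too, $S$ has a density and all positive moments.

The information density $\imath(U;V)$ of two random elements is the log-density of their joint law with respect to the product of their marginal laws, evaluated at $(U,V)$. Its mean is $I(U;V)$. Conditional versions are defined in the same way, and logarithms are natural.

The square root of a Poisson variable with large mean $x$ is approximately Gaussian with mean $\sqrt x$ and variance $1/4$. On this scale, sampling displaces each abundance and forgets which count came from which species. This suggests a stationary model. Let $\mathcal Y$ be a Poisson process of intensity $\lambda$ on $\mathbb R$, and obtain $\mathcal X$ by adding an independent $\mathrm N(0,1/4)$ variable to each point. Both are regarded as unordered sets, so the law of the pair is symmetric. Put

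$$F_\lambda(L)=I\big(\mathcal X\cap(0,L];\ \mathcal Y\cap(0,L]\big).$$

**Theorem 1.** *For every $\lambda>0$ the limit $\varphi(\lambda)=\lim_{L\to\infty}F_\lambda(L)/L$ exists. The function $\varphi$ is positive, continuous and bounded. It satisfies $\varphi(\lambda)=O(\lambda\log(1/\lambda))$ as $\lambda\to0$, and*

$$\lim_{\lambda\to\infty}\varphi(\lambda)=\frac{\zeta(3/2)}{2\sqrt\pi}=0.7369\ldots \tag{5}$$

Thus the information per unit length stays bounded, however many points there are.

## 3. The information carried by rare variants

Set

$$\beta=\frac{\alpha}{1+2\alpha},\qquad c_\alpha=\frac{2\alpha}{\Gamma(1-\alpha)},\qquad
m_{n,\tau}(s)=\int_0^{\sqrt\tau}\varphi\big(c_\alpha s\,n^\alpha u^{-1-2\alpha}\big)\,du.$$

The argument of $\varphi$ approximates the density of the points $\sqrt{np_i}$ near $u$ when $S=s$. By the chain rule,

$$\imath(\mathbf p;\mathbf M_{\tau,n})=\imath(S;\mathbf M_{\tau,n})+\imath(\mathbf p;\mathbf M_{\tau,n}\mid S). \tag{6}$$

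The next theorem evaluates both terms.

**Theorem 2.** *Let $(X_i)_{i\ge1}$ be directed by a Gibbs-type prior with $\alpha\in(0,1)$. Let $\tau=\tau_n\in\{1,\dots,n\}$ and $n\to\infty$.*

(i) *One always has $\mathbb E|\imath(S;\mathbf M_{\tau,n})|\le\log n+2$. If $\tau\to\infty$, then*

$$\frac{\imath(\mathbf p;\mathbf M_{\tau,n}\mid S)}{m_{n,\tau}(S)}\to1\quad\text{in probability}.$$

(ii) *If $S$ has a density, then for every sequence $\tau_n$ one has $\imath(S;\mathbf M_{\tau,n})=\frac\alpha2\log n+O_{\mathbb P}(1)$ and*

$$\frac{\imath(\mathbf p;\mathbf M_{\tau,n})}{\frac\alpha2\log n+m_{n,\tau}(S)}\to1\quad\text{in probability}.$$

(iii) *Suppose that $\mathbb E[S^{1/(1-\alpha)}]<\infty$. If $\tau\to\infty$, then $I(\mathbf p;\mathbf M_{\tau,n}\mid S)\sim\mathbb E[m_{n,\tau}(S)]$. If $S$ has a density, then for every sequence $\tau_n$*

$$I(\mathbf p;\mathbf M_{\tau,n})\sim\frac\alpha2\log n+\mathbb E[m_{n,\tau}(S)]. \tag{7}$$

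To specialize (7), let

$$\omega_\alpha=c_\alpha^{1/(1+2\alpha)}\int_0^\infty\varphi(v^{-1-2\alpha})\,dv,$$

which is positive and finite by Theorem 1.

**Corollary 1.** *In the setting of Theorem 2, suppose that $S$ has a density and $\mathbb E[S^{1/(1-\alpha)}]<\infty$. Then $I(\mathbf p;\mathbf M_{\tau,n})$ is asymptotically equivalent to*

(i) *$\frac\alpha2\log n$, if $\tau/\log^2n\to0$;*

(ii) *$\frac{\zeta(3/2)}{2\sqrt\pi}\sqrt\tau$, if $\tau/\log^2n\to\infty$ and $\tau/n^{2\beta}\to0$;*

(iii) *$n^\beta\,\mathbb E\int_0^{\sqrt y}\varphi(c_\alpha Sv^{-1-2\alpha})\,dv$, if $\tau/n^{2\beta}\to y\in(0,\infty)$;*

(iv) *$\omega_\alpha\,\mathbb E[S^{1/(1+2\alpha)}]\,n^\beta$, if $\tau/n^{2\beta}\to\infty$.*

At frequencies much smaller than $n^{2\beta}$, many species lie within one sampling standard deviation of each other. The counts then reveal only smooth features of the abundances, at the rate (5). At much larger frequencies the species are typically well separated, but they are too few to contribute to the leading term.

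We next allow any prior on ranked probability sequences.

**Theorem 3.** *Let $\alpha\in(0,1]$ and $B>0$. If a prior satisfies $\mathbb E[\#\{i:p_i>x\}]\le Bx^{-\alpha}$ for all $x>0$, then for $n\ge2$*

$$I(\mathbf p;\mathbf M_{n,n})\le C\big\{(Bn^\alpha)^{1/(1+2\alpha)}+\log^2n\big\},$$

*where $C$ depends only on $\alpha$.*

The priors of Corollary 1 satisfy this tail condition, by (A.10) below, so they attain the largest possible order. Every prior satisfies it with $\alpha=B=1$. Hence

$$\mathcal C_n=\sup_\Pi I(\mathbf p;\mathbf M_{n,n})=O(n^{1/3}).$$

To identify the constant, displace each point of a random $k$-point multiset in $[0,L]$ by an independent $\mathrm N(0,1/4)$ variable. Let $R_L(k)$ be the supremum, over the law of the original multiset, of the mutual information between the two multisets. With $R_L(0)=0$, put

$$\psi_L(z)=\log\sum_{k\ge0}e^{R_L(k)-zk},\qquad z>0.$$

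**Theorem 4.** *The limit $\psi(z)=\lim_{L\to\infty}\psi_L(z)/L$ exists along the integers, the integral $A=\int_0^\infty\psi(w^2)\,dw$ is positive and finite, and*

$$\lim_{n\to\infty}\frac{\mathcal C_n}{n^{1/3}}=3\left(\frac A2\right)^{2/3}.$$

## 4. Illustrations

### 4.1. Choice of the abundance threshold

Take a two parameter Poisson–Dirichlet prior with fixed $\alpha\in(0,1)$ and $\theta>-\alpha$. Corollary 1 applies, and (4) gives the moment in part (iv). Since $\varphi$ is positive, the share of information carried by the rare variants,

$$\frac{I(\mathbf p;\mathbf M_{\tau,n})}{I(\mathbf p;\mathbf M_{n,n})},$$

tends to one if and only if $\tau/n^{2\beta}\to\infty$. It tends to zero if and only if $\tau/n^{2\beta}\to0$.

The appropriate threshold therefore depends on the target. By Theorem 2(ii), the singletons already carry the leading-order information about $S$. For the whole population, every fixed threshold retains a vanishing share, whereas $\tau=\lfloor n^{2/3}\rfloor$ retains a share tending to one for every $\alpha\in(0,1)$.

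For the value $\alpha=0.612$ fitted to the tomato dataset in [4], the critical threshold grows like $n^{0.55}$ and the total information like $n^{0.275}$. These are large-sample rates. We do not propose them as approximations for that dataset, in which the fitted $\theta$ is comparable with $n$.

### 4.2. Sequential prediction

Given $\mathbf p$, a partition with frequencies $n_1,\dots,n_j$ has probability

$$q_{\mathbf p}(n_1,\dots,n_j)=\sum_{i_1,\dots,i_j\text{ distinct}}p_{i_1}^{n_1}\cdots p_{i_j}^{n_j}.$$

Its ratio to (3), evaluated at the observed partition, is $\exp\imath(\mathbf p;\mathbf M_{n,n})$. Theorem 2(i) thus gives, for every Gibbs-type prior with $\alpha\in(0,1)$,

$$\frac1{n^\beta}\log\frac{q_{\mathbf p}(N_1,\dots,N_{K_n})}{p^{(n)}_{K_n}(N_1,\dots,N_{K_n})}\to\omega_\alpha S^{1/(1+2\alpha)}\quad\text{in probability}, \tag{8}$$

where $N_1,\dots,N_{K_n}$ are the observed frequencies.

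Suppose that before each draw one predicts whether it will be a new species or, if not, which old one. The logarithm in (8) is the cumulative logarithmic loss of the Gibbs-type predictive rule, minus that of a forecaster who knows $\mathbf p$ but not the labels. So (8) is the cost of having to learn the abundances.

The minimax theorem of Haussler [10] equates maximal mutual information with minimax Kullback–Leibler risk. Hence Theorem 4 gives

$$\inf_q\sup_{\mathbf p}\mathrm{KL}(q_{\mathbf p}\,\|\,q)\sim3(A/2)^{2/3}n^{1/3},$$

where $q$ ranges over all laws on the partitions of $\{1,\dots,n\}$. This is the minimax expected regret over all populations.

## Appendix

We write $\pi_l(x)=e^{-x}x^l/l!$, $g$ for the $\mathrm N(0,1/4)$ density, $\Phi$ for the standard Gaussian distribution function and $H$ for entropy. Constants $C$ may depend on $\alpha$, and further dependence is shown by subscripts. We use the following standard facts; see Polyanskiy and Wu [21].

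(a) A log-likelihood ratio $\ell$, evaluated under the law in its numerator, satisfies $\mathbb Ee^{-\ell}\le1$. Hence $\mathbb P[\ell<-z]\le e^{-z}$ and $\mathbb E|\ell|\le\mathbb E\ell+2$. This applies to information densities, conditional or not.

(b) One has $\imath(U;V,W)=\imath(U;V)+\imath(U;W\mid V)$. If $W$ takes at most $k$ values, the last term has $L^1$ norm at most $\log k+2$.

(c) Neither $I(U;V)$ nor $\mathbb Ee^{\eta\imath(U;V)}$, for $\eta>0$, increases when $U$ and $V$ are processed separately, possibly with independent randomization.

(d) One has $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$.

(e) A nonnegative integer variable with mean $a$ has entropy at most $h(a)=(1+a)\log(1+a)-a\log a$.

Consider a Poisson process whose points have two coordinates, either of which may be hidden. Let $\mathcal X$ and $\mathcal Y$ be the unordered collections of visible first and second coordinates, with intensity densities $\nu$ and $\nu'$. Let $\mu$ be the intensity density of the points with both coordinates visible. Densities are taken with respect to Lebesgue or counting measure. We call $(\mathcal X,\mathcal Y)$ a *Poisson pair*, with kernel

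$$\kappa(x,y)=\frac{\mu(x,y)}{\sqrt{\nu(x)\nu'(y)}}.$$

The kernel is unchanged when all intensities are multiplied by a constant.

The pair is *regular* if $\kappa\in L^2$ and the associated integral operator has norm less than one. By the Cauchy–Schwarz inequality and compactness, the second property follows from the first whenever $\int\mu(x,y)\,dy<\nu(x)$ almost everywhere on $\{\nu>0\}$. This strict inequality holds wherever we apply Lemma 1. Put

$$\Delta(\kappa)=-\log\det(1-\kappa^*\kappa)=\sum_{r\ge1}\frac1r\operatorname{Tr}(\kappa^*\kappa)^r.$$

This functional is continuous in $L^2$ at every regular kernel.

**Lemma 1.** (i) *For a regular Poisson pair, $I(\mathcal X;\mathcal Y)\le\log\mathbb Ee^{\imath(\mathcal X;\mathcal Y)}=\Delta(\kappa)$.*

(ii) *Let $(\nu,\nu',\mu)$ define a regular pair on the line with kernel $\kappa$. Consider pairs with intensities $\lambda_n(\nu_n,\nu_n',\mu_n)$ and kernels $\kappa_n\to\kappa$ in $L^2$. Suppose that $\lambda_n\to\lambda\in(0,\infty]$, and that $\nu_n\to\nu$ and $\nu_n'\to\nu'$ locally in $L^1$ on open sets carrying the limits. If $\lambda<\infty$, the mutual informations converge to that of the pair with intensities $\lambda(\nu,\nu',\mu)$. If $\lambda=\infty$, they converge to $\Delta(\kappa)/2$.*

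Part (i) is the Poisson form of Mehler's expansion. A related determinant bound for permutation mixtures appears in [9].

**Proof.** (i) For bounded $f$ supported on a set of finite intensity, let

$$\mathcal E_{\mathcal X}(f)=e^{-\int f\nu}\prod_{x\in\mathcal X}(1+f(x)).$$

The map $\mathcal E_{\mathcal X}(f)\mapsto\bigoplus_rf^{\otimes r}/\sqrt{r!}$ extends to a unitary map from the square-integrable functions of $\mathcal X$ onto the symmetric Fock space over $L^2(\nu)$; see Last and Penrose [13, Chapter 18]. The same holds for $\mathcal Y$. The generating functional of the underlying process gives

$$\mathbb E[\mathcal E_{\mathcal X}(f)\mathcal E_{\mathcal Y}(f')]=\exp\iint f(x)f'(y)\mu(x,y)\,dx\,dy.$$

Hence conditional expectation given $\mathcal X$, applied to functions of $\mathcal Y$, acts as $\kappa^{\otimes r}$ on the $r$th component.

If $\kappa$ has singular values $s_i$, this operator has singular values $\prod_is_i^{r_i}$, indexed by the finitely supported sequences $(r_i)$ of nonnegative integers. It is therefore Hilbert–Schmidt, with squared norm $\prod_i(1-s_i^2)^{-1}$. Its kernel is the density $\mathcal L$ of the joint law with respect to the product law. The second moment of $\mathcal L$ under the product law is $\mathbb Ee^{\imath}$. Jensen's inequality completes the proof of (i).

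(ii) Work under the product laws, with densities $\mathcal L_n$. On each axis choose finitely many cells. These are disjoint intervals of positive limiting intensity, relatively compact in the given open sets.

The cell counts form a Poisson pair on finite sets. Its kernel is a matrix $b_n$, which converges to a compression $b$ of $\kappa$. Its density $\mathcal L_n'$ is the conditional expectation of $\mathcal L_n$ given the counts. By (i),

$$\|\mathcal L_n-\mathcal L_n'\|_2^2=e^{\Delta(\kappa_n)}-e^{\Delta(b_n)}\to e^{\Delta(\kappa)}-e^{\Delta(b)}.$$

The right side tends to zero as the cells become finer and exhaust the two sets. The functional $\mathcal L\mapsto\mathbb E[\mathcal L\log\mathcal L]$ is uniformly continuous on bounded sets of nonnegative functions in $L^2$. It therefore suffices to treat the cell counts.

Expand $\mathcal L_n'$ in products of normalized Charlier polynomials. By the proof of (i), the coefficients are the entries of the symmetric tensor powers of $b_n$. They converge, and the terms of high degree are uniformly small in $L^2$ because $\|b\|<1$.

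If $\lambda<\infty$, the Charlier polynomials of the independent counts converge jointly in law to those for the limiting means. If $\lambda=\infty$, they converge jointly to normalized Hermite polynomials of independent standard Gaussian variables. In the latter case the limit of $\mathcal L_n'$ is Mehler's density for two standard Gaussian vectors with cross-covariance $b$, whose mutual information is $\Delta(b)/2$. In both cases the $L^2$ bound makes $\mathcal L_n'\log\mathcal L_n'$ uniformly integrable. □

We need one more bound. Suppose that both coordinates are always visible and that the number of points has finite mean $a$. Let $\imath_1$ be the information density between the two coordinates of one point. List the $k$ points in random order. The two resulting lists have information density $-\log\pi_k(a)$ plus a sum of $k$ independent copies of $\imath_1$. By (c) and (e), for $0<\eta<1$,

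$$I(\mathcal X;\mathcal Y)\le h(a)+a\,\mathbb E\imath_1,\qquad
\mathbb Ee^{\eta\imath(\mathcal X;\mathcal Y)}\le\sum_{k\ge0}\pi_k(a)^{1-\eta}(\mathbb Ee^{\eta\imath_1})^k. \tag{A.1}$$

**Proof of Theorem 1.** Let $\mathcal X^{>a}$ consist of the displaced positions of the points of $\mathcal Y\cap(a,\infty)$, and put

$$G_\lambda(L)=I\big(\mathcal X^{>0};\mathcal Y\cap(0,L]\big).$$

The pairs defining $F_\lambda(L)$ and $G_\lambda(L)$ have kernels

$$\kappa_F=g(x-y)\mathbb 1_{\{0<x,y\le L\}},\qquad \kappa_G=g(x-y)\Phi(2x)^{-1/2}\mathbb 1_{\{0<y\le L\}}.$$

For $x\le0$ one has $\int_0^\infty g(x-y)^2dy\le g(x)\Phi(2x)$. Together with Gaussian tail bounds for $x>0$, this gives

$$\|\kappa_G-\kappa_F\|_2\le C,\qquad\|\kappa_F\|_2^2\le CL. \tag{A.2}$$

Both pairs are regular. By Lemma 1, $F_\lambda(L)$ and $G_\lambda(L)$ extend continuously to $\lambda\in(0,\infty]$, with values $\Delta(\kappa_F)/2$ and $\Delta(\kappa_G)/2$ at infinity.

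*Two inequalities.* The restrictions of $\mathcal Y$ to disjoint intervals are independent. The chain rule and (c) then show that $F_\lambda$ is superadditive.

Let $\mathcal Y_j=\mathcal Y\cap((j-1)L,jL]$. For $j\ge2$,

$$\begin{aligned}
G_\lambda(jL)-G_\lambda((j-1)L)&=I(\mathcal X^{>0},\mathcal Y_1,\dots,\mathcal Y_{j-1};\mathcal Y_j)\\
&\le I(\mathcal X^{>(j-2)L},\mathcal Y_{j-1};\mathcal Y_j)=G_\lambda(2L)-G_\lambda(L).
\end{aligned} \tag{A.3}$$

Indeed, the first argument in the first line is a function of that in the second line and of the points with $y\le(j-2)L$, which are independent of all the other points. Both inequalities extend to $\lambda=\infty$ by continuity. We now show that $F_\lambda$ and $G_\lambda$ have the same asymptotic slope.

*Finite intensity.* By (c), $F_\lambda\le G_\lambda$. Among the points with $y\in(0,L]$, let $(\mathcal X',\mathcal Y')$ come from those with $x\in(0,L]$, and $(\mathcal X'',\mathcal Y'')$ from the rest. Independence and (c) give

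$$G_\lambda(L)\le I(\mathcal X';\mathcal Y')+I(\mathcal X'';\mathcal Y'').$$

For $L\ge1$ the second group has expected size at most $C\lambda$. One of its points has a bounded joint density, and each of its coordinates has bounded mean squared distance from $\{0,L\}$. Writing mutual information in terms of differential entropies gives $\mathbb E\imath_1\le C$. So the second term is at most $C_\lambda$, by (A.1).

To recover $\mathcal X'$ from $\mathcal X\cap(0,L]$, it suffices to mark the points whose partner lies outside $(0,L]$. The probability of a mark decays at a Gaussian rate with the distance from the endpoints, so the marks have conditional entropy at most $C\lambda$. The same is true for $\mathcal Y'$. Hence the first term is at most $F_\lambda(L)+C\lambda$, and $G_\lambda-F_\lambda$ is bounded for $L\ge1$.

*Infinite intensity.* We follow the trace method of Kac [12]. The trace of $(\kappa_F^*\kappa_F)^r$ is an integral over Gaussian bridges of $2r$ steps that stay in $(0,L]$. Divided by $L$, it is at most $g^{*2r}(0)=(\pi r)^{-1/2}$ and converges to this value.

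Let $\mathsf A=\kappa_G^*\kappa_G$. By (A.2), the trace norm of $\mathsf A-\kappa_F^*\kappa_F$ is $O(\sqrt L)$. Both operators are contractions, so also $L^{-1}\operatorname{Tr}\mathsf A^r\to(\pi r)^{-1/2}$.

To dominate the series in $r$, note that $\mathsf A$ is the restriction to $(0,L]$ of the symmetric Markov kernel

$$a(y,y')=\int\frac{g(x-y)g(x-y')}{\Phi(2x)}\,dx$$

on $(0,\infty)$. The reflected kernel $b(y,y')=g^{*2}(y-y')+g^{*2}(y+y')$ is also symmetric and Markov, and $a\ge b/2$. Its restriction $\mathsf B$ to $(0,L]$ is positive semidefinite, with $\operatorname{Tr}\mathsf B^r\le2L(\pi r)^{-1/2}$. For $f$ vanishing outside $(0,L]$,

$$\langle f,(1-\mathsf A)f\rangle=\frac12\int_0^\infty\!\!\int_0^\infty a(y,y')(f(y)-f(y'))^2\,dy\,dy'\ge\frac12\langle f,(1-\mathsf B)f\rangle.$$

The ordered eigenvalues therefore satisfy $b_i\ge2a_i-1$, which is at least $a_i^3$ when $a_i\ge3/4$. For $r\ge3$ and $L\ge1$,

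$$\operatorname{Tr}\mathsf A^r\le(3/4)^{r-1}\operatorname{Tr}\mathsf A+\operatorname{Tr}\mathsf B^{\lfloor r/3\rfloor}\le CLr^{-1/2}.$$

By dominated convergence, $F_\infty(L)/L$ and $G_\infty(L)/L$ both tend to

$$\varphi(\infty):=\frac12\sum_{r\ge1}\frac1{r\sqrt{\pi r}}=\frac{\zeta(3/2)}{2\sqrt\pi}.$$

*Conclusion.* Superadditivity and (A.3) now show that, for every $\lambda\in(0,\infty]$, the common slope $\varphi(\lambda)$ exists and is finite, and that along powers of two

$$\frac{F_\lambda(L)}L\uparrow\varphi(\lambda),\qquad\frac{G_\lambda(2L)-G_\lambda(L)}L\downarrow\varphi(\lambda). \tag{A.4}$$

Thus $\varphi$ is both lower and upper semicontinuous on $(0,\infty]$. This proves continuity and (5). By Dini's theorem, both limits in (A.4) are uniform on $[\delta,\infty]$ for each $\delta>0$. Also $\varphi(\lambda)\ge F_\lambda(1)>0$.

Finally, group the points by the unit interval containing $y$, and apply (c) and (A.1) to these independent groups. This gives $\varphi(\lambda)\le h(\lambda)+C\lambda$, and the remaining assertions follow. □

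We next study a Poisson version of the sampling model. Under $\mathbb Q_N$, the abundances form a Poisson process $\mathcal X$ with intensity $N\rho$, and a species of abundance $x$ receives an independent Poisson count with mean $x$. The numbers of species with counts $l=1,2,\dots$ are then independent Poisson variables with means $N\alpha(1-\alpha)_{(l-1)}/l!$. Given its count $l\ge1$, a species has a $\mathrm{Gamma}(l-\alpha,1)$ abundance.

Let $\mathbf Y_\tau$ be the vector of the first $\tau$ of these numbers, and put

$$u_N=(c_\alpha N)^{1/(1+2\alpha)},\qquad\lambda_N(u)=(u_N/u)^{1+2\alpha},\qquad m=\int_0^{\sqrt\tau}\varphi(\lambda_N(u))\,du.$$

The square roots of the abundances have intensity $\lambda_N$. By Theorem 1, $m$ lies between two positive multiples of $\min\{\sqrt\tau,u_N\}$.

**Lemma 2.** *Let $\imath=\imath(\mathcal X;\mathbf Y_\tau)$ under $\mathbb Q_N$. For all $N>0$ and $\tau\ge1$,*

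$$\log\mathbb Ee^{\beta\imath/2}\le C\min\{\sqrt\tau,1+u_N\}. \tag{A.5}$$

*If $N\to\infty$ and $\tau\to\infty$ in any manner, then $\imath/m\to1$ in $L^1$.*

**Proof.** *Step 1: local limits.* Replace each abundance $x$ by $u=\sqrt x$. Replace each positive count $l$ by $y=\sqrt{l-V}$, where the variables $V$ are independent and uniform on $[0,1)$. Information densities are unchanged.

Fix an integer $L$. Let $\mathcal X_j$ and $\mathcal Y_j$ be the values of $u$ and of $y$ in $((j-1)L,jL]$, and let $\mathcal X^{>a}$ be the values of $u$ for the species with $y>a$. Put

$$\imath_j=\imath(\mathcal X_j;\mathcal Y_j),\qquad
U_j=I(\mathcal X^{>(j-2)L};\mathcal Y_{j-1},\mathcal Y_j)-I(\mathcal X^{>(j-2)L};\mathcal Y_{j-1})\quad(j\ge2),$$

and $U_1=I(\mathcal X;\mathcal Y_1)$.

All these are informations of Poisson pairs whose kernels do not depend on $N$. The squared kernel is the conditional density of $u$ given $y$, multiplied by

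$$\frac{2y\,\pi_l(u^2)}{\mathbb P[\text{the species is visible in the first coordinate}\mid u]},\qquad l=\lceil y^2\rceil. \tag{A.6}$$

The denominator is at least $\sum_{i\ge l}\pi_i(u^2)$. With $q=\min\{1,u^2/(l+\sqrt l)\}$,

$$\sum_{i\ge l}\frac{\pi_i(u^2)}{\pi_l(u^2)}\ge\sum_{0\le i\le\sqrt l}q^i,\qquad1-q\le\frac{1+2|u-\sqrt l|}{\sqrt l}.$$

Hence (A.6) is at most $C(1+|u-\sqrt l|)$. Given $l$, one also has $\mathbb E(u-\sqrt l)^2\le\mathbb E(x-l)^2/l\le2$. So the pairs are regular, and the tails of their squared kernels are small uniformly in $j$.

Translate the blocks to the origin and divide the intensities by $\lambda_N(jL)$. By Stirling's formula, $2y\pi_{\lceil y^2\rceil}(u^2)-g(u-y)\to0$ as $y\to\infty$, uniformly for bounded $u-y$. With the central limit theorem for the denominator of (A.6), it follows that the intensities converge locally, as $j\to\infty$, to those of the pairs defining $F$ and $G$. By the tail bound, the kernels converge in $L^2$.

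Lemma 1(i) gives $\mathbb Ee^{\imath_j}\le C_L$ and $U_j\le C_L$ for all $j$ and $N$. Lemma 1(ii) and the compactness of $[\delta,\infty]$ give, with $\lambda=\lambda_N(jL)$,

$$\mathbb E\imath_j-F_\lambda(L)\to0,\qquad U_j-\{G_\lambda(2L)-G_\lambda(L)\}\to0 \tag{A.7}$$

as $j\to\infty$, uniformly over all $N$ with $\lambda\ge\delta$.

*Step 2: exponential moments.* The argument for (A.3) gives

$$I(\mathcal X;\mathbf Y_{(JL)^2})\le\sum_{j\le J}U_j. \tag{A.8}$$

Taking $L=1$ yields $I(\mathcal X;\mathbf Y_\tau)\le C\sqrt\tau$ for every $N$. The pair $(\mathcal X,\mathbf Y_\tau)$ is itself regular, with a kernel $\kappa_\tau$ not depending on $N$. Letting $N\to\infty$ in Lemma 1(ii) shows that $\Delta(\kappa_\tau)\le2C\sqrt\tau$. By Lemma 1(i), therefore, $\log\mathbb Ee^{\imath}\le2C\sqrt\tau$ for every $N$.

Now let $v\ge u_N$ be an integer with $v^2<\tau$, and put $T=\imath-\imath(\mathcal X;\mathbf Y_{v^2})$. By the independence of the frequency counts, $T$ is the information density between $(\mathcal X,\mathbf Y_{v^2})$ and the remaining entries of $\mathbf Y_\tau$.

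Group the species with counts in $(v^2,\tau]$ by the intervals $(j^2,(j+1)^2]$, $j\ge v$. The groups are independent of one another and of all other species. The $j$th has expected size at most $C\lambda_N(j)\le C$.

For one species of the $j$th group, the exponential moment of the information density between abundance and count is at most $\int\max_l\gamma_{l-\alpha}(x)\,dx$. Here $\gamma_{l-\alpha}$ is the Gamma density and $l$ ranges over the interval. This integral is at most $C$. Indeed, outside a range of length $O(j)$ the maximum is one of the two extreme densities, and inside that range it is $O(1/j)$.

Apply (c) and (A.1) with $\eta=\beta$. Since $(1+2\alpha)(1-\beta)=1+\alpha$,

$$\beta\,\mathbb ET\le\log\mathbb Ee^{\beta T}\le C\sum_{j\ge v}\lambda_N(j)^{1-\beta}\le Cu_N(u_N/v)^\alpha. \tag{A.9}$$

If $\tau\le\lceil u_N\rceil^2$, then (A.5) follows from the bound on $\mathbb Ee^{\imath}$. Otherwise take $v=\lceil u_N\rceil$, and combine that bound at threshold $v^2$ with (A.9) by the Cauchy–Schwarz inequality.

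*Step 3: convergence.* Fix $W\ge1$ and $\varepsilon>0$, and put $w=\min\{\sqrt\tau,Wu_N\}$. Then $w\to\infty$ and $w\le CWm$. Since $\varphi(\lambda)\le C\lambda^{1-\beta}$,

$$0\le m-\int_0^w\varphi(\lambda_N(u))\,du\le CW^{-\alpha}m.$$

Choose $L$ so that both expressions in (A.4) are within $\varepsilon$ of $\varphi$ on $[(2W)^{-1-2\alpha},\infty]$, and let $J=\lfloor w/L\rfloor$. Because $\varphi$ is bounded and uniformly continuous in $\log\lambda$,

$$L\sum_{j\le J}\varphi(\lambda_N(jL))=\int_0^w\varphi(\lambda_N(u))\,du+o(w).$$

Use (A.7) and (A.8) with $J+1$ blocks. If $((J+1)L)^2<\tau$, use also (A.9) with $v=(J+1)L\ge Wu_N$. This gives

$$\mathbb E\imath\le m+\varepsilon w+CW^{-\alpha}m+o(w).$$

For a lower bound, consider the conditional law of $\mathbf Y_\tau$ given $\mathcal X$ that draws $\mathcal Y_1,\dots,\mathcal Y_J$ independently, each from its law given $\mathcal X_j$, and draws the remaining counts from their marginal law. The log-likelihood ratio of the true conditional law to this one is $\imath-\sum_{j\le J}\imath_j$. By (a),

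$$\imath\ge\sum_{j\le J}\imath_j-O_{\mathbb P}(1).$$

Split the species according to the block of $u$ and the block of $y$, with one extra class on each axis for all other cases. The pieces are independent, and each affects at most two of the $\imath_j$. Each nonconstant component of the Hoeffding decomposition therefore occurs in at most two of them. It follows that

$$\operatorname{Var}\sum_{j\le J}\imath_j\le2\sum_{j\le J}\operatorname{Var}\imath_j\le C_LJ,$$

where we used $\mathbb Ee^{\pm\imath_j}\le C_L$. By (A.7),

$$\imath\ge m-\varepsilon w-CW^{-\alpha}m-o_{\mathbb P}(w).$$

Choose $W$ large and then $\varepsilon$ small. We obtain $\limsup\mathbb E\imath/m\le1$, and $(1-\imath/m)^+\to0$ in probability. By (a) the latter convergence also holds in $L^1$. Together these prove the lemma. □

**Proof of Theorem 2.** *Step 1: deleting one species.* Let $\mathbb P_s$ be the law given $S=s$, and put $t=s^{-1/\alpha}$ and $N=sn^\alpha$. Then $m=m_{n,\tau}(s)$.

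Choose a species with probability equal to its proportion, independently of the sample given $\mathbf p$, and call this proportion $p_*$. Let $\mathcal J$ consist of the numbers $tp_i$ for all other species, with sum $\Sigma=t(1-p_*)$. By the size-biased deletion formula of Perman et al. [18] (see also [19]), $\mathcal J$ has density

$$\frac{(t-\Sigma)\rho(t-\Sigma)}{tf_\alpha(t)}\mathbb 1_{\{\Sigma<t\}}
=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)f_\alpha(t)}\,p_*^{-\alpha}\,\mathbb 1_{\{\Sigma<t\}}$$

with respect to a Poisson process of intensity $\rho$. Under that Poisson law, $\mathcal X=(n/t)\mathcal J$ has intensity $N\rho$.

Given $\mathcal X$, the multinomial counts of the undeleted species have density

$$\frac{\pi_{n-k}(np_*)}{\pi_n(n)}\mathbb 1_{\{k\le n\}}\le Cp_*^{-1/2}$$

with respect to independent Poisson counts, where $k$ is their sum. Hence the undeleted species and their counts have a density with respect to $\mathbb Q_N$ bounded by

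$$\bar R=C\,\frac{t^{-1-\alpha}}{f_\alpha(t)}\,p_*^{-\alpha-1/2}.$$

The law of $\bar R$ under $\mathbb P_s$ does not depend on $n$.

The density $f_\alpha$ is positive, continuous and unimodal. It is comparable to $t^{-1-\alpha}$ for $t\ge1$, and $-\log f_\alpha(t)\le Ct^{-\alpha/(1-\alpha)}$ for $t\le1$; see Zolotarev [24]. Consequently the density of $p_*$ under $\mathbb P_s$ satisfies

$$\frac{\alpha s}{\Gamma(1-\alpha)}v^{-\alpha}\frac{f_\alpha(t(1-v))}{f_\alpha(t)}\le Csv^{-\alpha},\qquad0<v\le\tfrac12. \tag{A.10}$$

In particular $\mathbb E_s\#\{i:p_i>x\}=\mathbb E_s[p_*^{-1}\mathbb 1_{\{p_*>x\}}]\le2+Csx^{-\alpha}$. It also follows that

$$D(s):=\mathbb E_s\log^+\bar R\le C(1+s^{1/(1-\alpha)}).$$

So the divergence from $\mathbb Q_N$ is at most $D(s)$, uniformly in $n$. Moreover, for every $z>0$ and every event $E$ concerning the undeleted species,

$$\mathbb P_s[E]\le z\,\mathbb Q_N[E]+\mathbb P_s[\bar R>z]. \tag{A.11}$$

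*Step 2: the conditional information.* Under $\mathbb P_s$, the process $\mathcal X$ determines $\mathbf p$, and the law of the sample given $\mathcal X$ depends only on $\mathbf p$. Hence $\imath(\mathbf p;\mathbf M_{\tau,n})=\imath(\mathcal X;\mathbf M_{\tau,n})$ under $\mathbb P_s$.

Let $Z$ be the minimum of $\tau+1$ and the count of the deleted species. The pairs $(\mathbf M_{\tau,n},Z)$ and $(\mathbf Y_\tau,Z)$ determine each other. By (b), replacing $\mathbf M_{\tau,n}$ by $\mathbf Y_\tau$ changes the information density by at most $2\log(\tau+2)+4$ in $L^1$.

Let $\imath_{\mathbb Q}$ be the information density of Lemma 2, regarded as a function of $(\mathcal X,\mathbf Y_\tau)$. It differs from the one computed under $\mathbb P_s$ by three log-likelihood ratios of $\mathbb P_s$ to $\mathbb Q_N$: one for the pair and one for each marginal. By (a), each has $L^1$ norm at most $D(s)+2$. Thus

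$$\mathbb E_s\big|\imath(\mathbf p;\mathbf M_{\tau,n}\mid S)-\imath_{\mathbb Q}\big|\le2\log(\tau+2)+3D(s)+10. \tag{A.12}$$

Let $m'=\min\{\sqrt\tau,1+u_N\}$. By (A.5) and (a), for $C$ large enough, both $\exp\{\frac\beta2(\imath_{\mathbb Q}-Cm')^+\}$ and $\exp\{\imath_{\mathbb Q}^-\}$ have mean at most $2$ under $\mathbb Q_N$. By (d),

$$\mathbb E_s(\imath_{\mathbb Q}-Cm')^++\mathbb E_s\imath_{\mathbb Q}^-\le C(1+D(s)). \tag{A.13}$$

Put $r_n=\min\{\sqrt\tau,n^\beta\}$. For each $s$, both $m$ and $m'$ are of order $r_n$. If $\tau\to\infty$, then $\log(\tau+2)=o(r_n)$, because $\tau\le n$. Lemma 2 and (A.11) give $\imath_{\mathbb Q}/m\to1$ in $\mathbb P_s$-probability, and (A.13) upgrades this to $L^1(\mathbb P_s)$. By (A.12),

$$r_n^{-1}\,\mathbb E_s\big|\imath(\mathbf p;\mathbf M_{\tau,n}\mid S)-m_{n,\tau}(s)\big|\to0.$$

This holds for every $s$, which proves the convergence in (i).

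By (A.12) and (A.13), the left side of the last display is at most $C(1+s^{1/(1-\alpha)})$ for all $n$ and $\tau\le n$. Also $\mathbb E[m_{n,\tau}(S)]/r_n$ is bounded away from zero. Dominated convergence gives the first assertion of (iii). For bounded $\tau$, the same bound shows that the conditional information density is $O_{\mathbb P}(1)$, and that it is bounded in $L^1$ under the moment assumption.

*Step 3: the information about $S$.* By (3), the law of the partition given $K_n$ does not depend on $s$. Hence

$$\mathbb Ee^{\imath(S;\mathbf M_{\tau,n})}\le\mathbb Ee^{\imath(S;K_n)}\le n.$$

With (a), this proves the first assertion of (i) and shows that $\imath(S;\mathbf M_{\tau,n})/\log n$ is uniformly integrable.

By sufficiency, (a) and (b), one has $\imath(S;\mathbf M_{\tau,n})\le\imath(S;K_n)+O_{\mathbb P}(1)$. Write

$$\imath(S;K_n)=\log w_S(K_n)-\log w(K_n),$$

where $w_s$ and $w$ are the conditional and marginal probability functions of $K_n$. Tightness of $K_n/n^\alpha$ gives $-\log w(K_n)\le\alpha\log n+O_{\mathbb P}(1)$.

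The set $\{k:w_s(k)>z/\sqrt N\}$ has at most $\sqrt N/z$ elements. The number of observed undeleted species differs from $K_n$ by at most one. Under $\mathbb Q_N$ it is Poisson with mean $N$, so it lies within distance one of that set with probability at most $C/z$. By (A.11), $\log w_S(K_n)\le-\frac\alpha2\log n+O_{\mathbb P}(1)$. Thus

$$\imath(S;\mathbf M_{\tau,n})\le\frac\alpha2\log n+O_{\mathbb P}(1).$$

Now suppose that $S$ has a density $f_S$, and consider

$$E_z=\big\{|M_{1,n}/(\alpha n^\alpha)-S|\le zn^{-\alpha/2},\ f_S(S)\le z\big\}.$$

Under $\mathbb Q_N$ the number of singletons is Poisson with mean $\alpha N$. So (A.11) shows that $\mathbb P[E_z]\to1$ as $z\to\infty$, uniformly in $n$. Under the product of the laws of $S$ and $\mathbf M_{\tau,n}$, the event has probability at most $2z^2n^{-\alpha/2}$. A change of measure gives

$$\mathbb P\Big[E_z\cap\Big\{\imath(S;\mathbf M_{\tau,n})\le\frac\alpha2\log n-z\Big\}\Big]\le2z^2e^{-z}.$$

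This proves the first assertion of (ii). The rest of (ii), and (7), follow from (6) by passing to subsequences along which $\tau$ is bounded or tends to infinity. □

**Proof of Corollary 1.** Part (i) follows from (7) and $m_{n,\tau}(S)\le C\sqrt\tau$. For (ii), substitute $u=v\sqrt\tau$ and use (5) and bounded convergence. For (iii) and (iv), substitute $u=vn^\beta$ and use dominated convergence with $m_{n,\tau}(S)\le\omega_\alpha S^{1/(1+2\alpha)}n^\beta$. □

For $v\ge1$, consider $k$ species with abundances satisfying $\sqrt{x_i}\in[v,v+L]$ and with independent Poisson counts. Let $R_{L,v}(k)$ be the supremum of the mutual information between the multiset of abundances and the multiset of counts, zero counts included.

**Lemma 3.** *For all $v\ge1$ and integers $k,L\ge1$, one has $R_{L,v}(k)\le C_Lk^{1/4}$. Moreover, $R_{L,v}(k)\to R_L(k)$ as $v\to\infty$.*

**Proof.** Stirling's formula gives

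$$\pi_l(x)\le C(1+l)^{-1/2}\exp\{-(\sqrt l-\sqrt x)^2\}. \tag{A.14}$$

First let $L=1$. Fix the abundances and list the counts in random order. Denote the law of the list by $Q$, and its one-dimensional marginal by $\bar q=k^{-1}\sum_i\pi_\cdot(x_i)$.

Apply the chain rule to $\mathrm{KL}(Q\|\bar q^{\otimes k})$. By convexity, each term can only increase if we condition on which species have already been listed. If $r$ species remain, the next count has the average of $r$ Poisson laws sampled without replacement. The expected chi-square divergence of this average from $\bar q$ is at most

$$\frac1{rk}\sum_i\sum_l\frac{\pi_l(x_i)^2}{\bar q(l)}\le\frac1r\sum_l\max_i\pi_l(x_i)\le\frac Cr,$$

by (A.14). Hence $\mathrm{KL}(Q\|\bar q^{\otimes k})\le C(1+\log k)$.

Divide $[v^2,(v+1)^2]$ into $d$ equal intervals. Replace each $\pi_\cdot(x_i)$ by the mixture of the Poisson laws at the two adjacent grid points that has the same mean. Let $x_*$ be the grid point with weight at least $1/2$. In $\ell^2(1/\pi_\cdot(x_*))$,

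$$\langle\pi_\cdot(x),\pi_\cdot(y)\rangle=\exp\{(x-x_*)(y-x_*)/x_*\}.$$

So the second derivative of $x\mapsto\pi_\cdot(x)$ has norm at most $C/v^2$ on $[v^2,(v+1)^2]$. The mesh is at most $3v/d$, and hence the chi-square divergence of $\pi_\cdot(x_i)$ from its replacement is at most $Cd^{-4}$. By convexity, $\bar q$ is within Kullback–Leibler divergence $Cd^{-4}$ of a mixture on the grid.

Round the weights of this mixture up to multiples of $1/k$ and renormalize. The resulting law $q'$ has at most $(k+1)^{d+1}$ possible values, and $k\,\mathrm{KL}(\bar q\|q')\le Ckd^{-4}+d+1$. Furthermore,

$$\mathrm{KL}(Q\|q'^{\otimes k})=\mathrm{KL}(Q\|\bar q^{\otimes k})+k\,\mathrm{KL}(\bar q\|q').$$

For random abundances, the mutual information is at most $H(q')+\mathbb E\,\mathrm{KL}(Q\|q'^{\otimes k})$. Taking $d=\lceil k^{1/5}\rceil$ gives $R_{1,v}(k)\le Ck^{1/4}$. For general $L$, split the species among $L$ unit intervals and reveal how many fall in each, at a cost of at most $L\log(k+1)$.

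For the limit, replace each count $l$ by $\sqrt{l+V}-v$, with $V$ uniform on $[0,1)$. Its density given $\sqrt x=v+u$ converges uniformly to $g(\cdot-u)$, uniformly in $u\in[0,L]$. By (A.14), these densities have a common Gaussian envelope. Both properties pass to the conditional and marginal densities of the randomly ordered list, uniformly over the law of the abundances. The two differential entropies whose difference is the mutual information therefore converge uniformly over that law. □

**Proof of Theorem 3.** The frequency spectrum is sufficient for $\mathbf p$ given the partition, so $I(\mathbf p;\mathbf M_{n,n})$ is nondecreasing in $n$. Let $I^{(z)}$ be the information in a sample of independent Poisson size with mean $z$. Then

$$I(\mathbf p;\mathbf M_{n,n})\sum_{k\ge n}\pi_k(z)\le I^{(z)}. \tag{A.15}$$

Take $z=2n$, so that the sum is at least $1/2$, and put $x_i=zp_i$.

The counts are independent given $\mathbf p$. If the species are grouped by abundance, $I^{(z)}$ is therefore at most the sum of the informations of the groups. Among species with $x_i\le1$, the expected number with count $l\ge1$ is at most $2n/l!$. Their spectrum has entropy at most $\sum_lh(2n/l!)\le C\log^2n$.

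For $j\ge1$, let $a_j$ be the expected number of species with $\sqrt{x_i}\in(j,j+1]$. By (e), Lemma 3 and Jensen's inequality, this group contributes at most

$$h(a_j)+C\min\{a_j,a_j^{1/4}\}\le C\min\{a_j^{1/4},a_j^{1-\beta}\}.$$

Put $u=(Bn^\alpha)^{1/(1+2\alpha)}$. By the tail condition, the average of $a_j$ over $2^r\le j<2^{r+1}$ is at most $2(u/2^r)^{1+2\alpha}$. By concavity, the groups contribute in total at most

$$C\sum_{2^r\le u}2^r(u/2^r)^{(1+2\alpha)/4}+C\sum_{2^r>u}2^r(u/2^r)^{1+\alpha}\le Cu,$$

because $(1+2\alpha)/4\le3/4$. □

**Proof of Theorem 4.** Displacement preserves the number of points. The Gibbs variational formula therefore gives

$$\psi_L(z)=\sup\{I(\mathcal X;\mathcal Y)-z\,\mathbb E|\mathcal X|\},$$

where $\mathcal X$ ranges over random multisets in $[0,L]$ of finite expected size and $\mathcal Y$ is the displaced multiset. Splitting the interval shows that $\psi_L$ is subadditive in $L$. So $\psi$ exists, and $0\le\psi_L/L\le\psi_1$. Taking $\mathcal X$ to be Poisson gives $\psi(z)\ge\varphi(\lambda)-z\lambda$, and hence $A>0$.

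Define $\psi_{L,v}$ from $R_{L,v}$ as $\psi_L$ was defined from $R_L$. It obeys the same variational formula for Poisson counts. By Lemma 3, $\psi_{L,v}$ and its derivative converge locally uniformly to $\psi_L$ and its derivative as $v\to\infty$. Lemma 3 also gives

$$\psi_{L,v}(z)\le C_Lz^{-1/3}\quad(z\le1),\qquad\psi_{L,v}(z)\le C_Le^{-z}\quad(z\ge1), \tag{A.16}$$

and the same bounds hold for $\psi_L$. Thus $A_L=L^{-1}\int_0^\infty\psi_L(w^2)\,dw$ converges to $A<\infty$.

*Upper bound.* Use (A.15) with $z=(1+\varepsilon)n$, where $0<\varepsilon<1$. The species with $x_i\le1$ contribute $O(\log^2n)$, as before. Group the others by $\sqrt{x_i}\in(v_j,v_j+L]$, where $v_j=1+jL$ and $j\ge0$. The group sizes $k_j$ satisfy $\sum_jv_j^2k_j\le z$. For every $b>0$ and every prior,

$$I^{(z)}\le C\log^2n+bz+\sum_{j\ge0}\psi_{L,v_j}(bv_j^2).$$

By (A.16) and dominated convergence, the last sum is $(A_L+o(1))b^{-1/2}$ as $b\to0$. Take $b=(A/(2n))^{2/3}$. Letting $n\to\infty$, then $L\to\infty$ and $\varepsilon\to0$, gives $\limsup\mathcal C_n/n^{1/3}\le3(A/2)^{2/3}$.

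*Lower bound.* Fix $\delta,\varepsilon\in(0,1)$ and an integer $L$, and let $L'=L+2\sqrt L$. Put

$$a=\frac1{L'}\int_\delta^{1/\delta}\psi_L(w^2)\,dw,\qquad a'=-\frac1{L'}\int_\delta^{1/\delta}w^2\psi_L'(w^2)\,dw.$$

Integration by parts and (A.16) show that $a\to A$ and $a'\to A/2$ if first $L\to\infty$ and then $\delta\to0$. Define $b$ by $a'b^{-3/2}=(1-\varepsilon)n$.

Let $v_j=jL'$, for those $j$ with $\delta\le v_j\sqrt b\le1/\delta$. Independently for each $j$, choose $k_j$ with probabilities proportional to $\exp\{R_{L,v_j}(k)-bv_j^2k\}$. Then place $k_j$ species with $\sqrt x\in[v_j,v_j+L]$, using a law that attains $R_{L,v_j}(k_j)$ within $1/n$. Give the species independent Poisson counts.

One has $\mathbb Ek_j=-\psi'_{L,v_j}(bv_j^2)$, and the information $I_j$ of the $j$th group is at least $\psi_{L,v_j}(bv_j^2)+bv_j^2\,\mathbb Ek_j-1/n$. Riemann sums give

$$\sum_jI_j\ge(a+a'+o(1))b^{-1/2},\qquad\sum_j\mathbb Ek_j\le(\delta^{-2}a'+o(1))b^{-1/2}.$$

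Let $\mathcal X$ be the whole population and $\mathbf Y$ its spectrum of positive counts. The counts of the separate groups can be recovered from $\mathbf Y$ and two further items.

The first is the number of zero counts, whose mean and entropy tend to zero. The second gives, for each count $l$, the difference $d$ between the index of its group and the index of the interval $[iL',iL'+L]$ nearest to $\sqrt l$. By (A.14), $\mathbb E[|d|\mid\mathcal X]\le r_L$ for some $r_L\to0$. For $L$ large, encode $d$ with the probabilities $r_L^{|d|}(1-r_L)/(1+r_L)$. The expected cost per species is then at most

$$\epsilon_L=\log\frac{1+r_L}{1-r_L}+r_L\log\frac1{r_L},$$

which tends to zero. Therefore

$$I(\mathcal X;\mathbf Y)\ge(a+a'-\epsilon_L\delta^{-2}a'+o(1))\,b^{-1/2}.$$

The total count $n'$ has mean $(1-\varepsilon+o(1))n$. The $k_j$ are independent with bounded second moments, so $\operatorname{Var}n'=O(b^{-5/2})=o(n^2)$. Given $n'=k\ge1$, the spectrum is that of a sample of size $k$ from the normalized population, under some prior. Put $\mathcal C_0=0$. Since $\mathcal C_k$ is nondecreasing, and is $O(k^{1/3})$ by Theorem 3,

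$$I(\mathcal X;\mathbf Y)\le H(n')+\mathbb E[\mathcal C_{n'}]\le\mathcal C_n+o(n^{1/3}).$$

Combine the last two displays. Letting $n\to\infty$, then $L\to\infty$, and finally $\delta\to0$ and $\varepsilon\to0$, we obtain

$$\liminf_{n\to\infty}\frac{\mathcal C_n}{n^{1/3}}\ge\frac{3A}2\left(\frac2A\right)^{1/3}=3\left(\frac A2\right)^{2/3}.\qquad\square$$
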